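# ONE PROJECTION OR MANY: THE EXACT RANGE OF ERROR BOUNDS FOR A CONVEX FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common solution of finitely many inverse-strongly monotone variational inequalities on a closed convex set can be approximated by averaging the projected steps, or by projecting the averaged step once. We compare the two methods in a Hilbert space, assuming that a common solution exists and that the step sizes lie in the usual range. The orders $q_W$ and $q_T$ of their Hölder error bounds on a bounded set, which govern their worst-case speed, satisfy $(q_T+1)/2\le q_W\le 2q_T+1$. Every such pair with $q_T\ge1$ occurs, in $\mathbb R^3$ or in $\ell^2$. For gradients of smooth convex functions, with no additional fixed point constraint, the exact range is $1\le q_T\le q_W\le 2q_T+1$.

**Key Words:** convex feasibility problem; inverse-strongly monotone mapping; variational inequality; error bound; parallel projection method.

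**Mathematics Subject Classification:** 47J25, 47H09, 47J20, 65K15

## 1 Introduction and Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The metric projection $P_C$ is characterized by
$$P_Cx\in C,\qquad \langle x-P_Cx,\ v-P_Cx\rangle\le0\quad \forall v\in C. \tag{1.1}$$
A mapping $A:C\to H$ is $\mu$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ on $C$. We write $VI(C,A)$ for the set of $z\in C$ with $\langle Az,v-z\rangle\ge0$ for all $v\in C$, and $F(S)$ for the fixed point set of $S$.

The following assumptions are in force throughout. For $1\le i\le r$, the mapping $A_i:C\to H$ is $\mu_i$-inverse-strongly monotone and $0<\lambda_i<2\mu_i$. The weights $\eta_i$ are positive with sum $1$. The mapping $S:C\to C$ is nonexpansive, and
$$\mathcal F:=F(S)\cap\bigcap_{i=1}^rVI(C,A_i)\neq\emptyset .$$
Put $B_i=\lambda_iA_i$, $B=\sum_i\eta_iB_i$ and $T_i=P_C(I-B_i)$. Our subject is the pair of mappings
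$$W=\sum_{i=1}^r\eta_iP_C(I-B_i),\qquad T=P_C\Big(I-\sum_{i=1}^r\eta_iB_i\Big).$$
Extending work of Iiduka and Takahashi [10], Li [13] proved the following result.

**Theorem L.** *Let $u,x_1\in C$ and*
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSWx_n,\qquad n\ge1, \tag{1.2}$$
*where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Then $x_n\to P_{\mathcal F}u$ strongly.*

Other methods for common solutions, such as those in [6,8], also treat each operator separately. However, all the inequalities in (1.2) are posed on the same set $C$, and then $\bigcap_iVI(C,A_i)=VI(C,B)$ (see [11], or Lemma 1.3 below). So $W$ may be replaced by $T$. The limit is unchanged, and each step needs one projection in place of $r$. This raises a question.

*What is gained, or lost, by projecting $r$ times?*

To make it precise, fix $z_0\in\mathcal F$ and $0<\rho<\infty$. The set $D=\{x\in C:\|x-z_0\|\le\rho\}$ is invariant under $SW$ and $ST$. Put $d(x)=\operatorname{dist}(x,\mathcal F)$ and, for $\delta\ge0$,
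$$\kappa_W(\delta)=\sup\Big\{\frac{d(x)}{\|x-SWx\|}:\ x\in D,\ d(x)>\delta\Big\},\qquad \sup\emptyset=0 .$$
Let $q_W\in[1,\infty]$ be the infimum of those $q\ge1$ for which an error bound
$$d(x)^q\le K\|x-SWx\|,\qquad x\in D,$$
holds with some constant $K$. This bound is equivalent to $\kappa_W(\delta)=O(\delta^{1-q})$ as $\delta\to0$. Define $\kappa_T$ and $q_T$ in the same way from $ST$. Lemma 1.4 shows that these quantities govern the worst-case number of iterations.

Error bounds for averages of operators are studied in [2,3,5]. There they are deduced from regularity assumptions on each operator and on the family of fixed point sets. Drusvyatskiy and Lewis [7] relate error bounds to quadratic growth for a single proximal gradient map. Yu [17] compares an average of proximal maps with the proximal map of the averaged function, up to an error proportional to the step size. We know of no earlier comparison of the speeds of $W$ and $T$.

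In this paper we determine all possible pairs $(q_T,q_W)$, with no regularity assumption. The extra projections can reduce the worst-case number of iterations to about its square root, and no further. If $S=I$ and the $A_i$ are gradients of smooth convex functions, they gain at most a constant factor. In the other direction, they can turn linear convergence into sublinear convergence. The two orders agree when $C$ is polyhedral or is smooth at a solution. Our examples with $q_W<q_T$ are infinite-dimensional, and we do not decide which of those pairs occur in finite dimension.

We shall use two known results.

**Lemma 1.1** (Lieder [14]). *Let $V:C\to C$ be nonexpansive, $z\in F(V)$, $x_1\in C$ and $x_{n+1}=\frac1{n+1}x_1+\frac n{n+1}Vx_n$. Then $\|x_n-Vx_n\|\le2\|x_1-z\|/n$.*

**Lemma 1.2** (Hoffman [9]). *Given $a_1,\dots,a_m\in H$, there is $L$ such that every nonempty set $Q=\{y:\langle a_j,y\rangle\le t_j,\ 1\le j\le m\}$ satisfies $\operatorname{dist}(y,Q)\le L\max_j(\langle a_j,y\rangle-t_j)_+$ for all $y\in H$.*

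For $r$-tuples of vectors we write
$$\bar\xi=\sum_i\eta_i\xi_i,\qquad \operatorname{Cov}(\xi,\zeta)=\sum_i\eta_i\langle\xi_i-\bar\xi,\zeta_i-\bar\zeta\rangle,\qquad \operatorname{Var}\xi=\operatorname{Cov}(\xi,\xi).$$
Let $k=\max_i\lambda_i/(2\mu_i)<1$ and $\theta=1-\sqrt k$. Each $G\in\{B_1,\dots,B_r,B\}$ satisfies
$$\|Gx-Gy\|^2\le2k\langle Gx-Gy,x-y\rangle,\qquad x,y\in C, \tag{1.3}$$
so $I-G$ is nonexpansive. For $z,z'\in\mathcal F$ we have $\langle B_iz-B_iz',z-z'\rangle\le0$. Hence $b_i:=B_iz$ does not depend on $z\in\mathcal F$. Put $\Delta=(\operatorname{Var}b)^{1/2}$.

For $x\in C$, let $z=P_{\mathcal F}x$ and $c_i=B_ix-b_i$. For $b\in\{b_1,\dots,b_r,\bar b\}$ define
$$h_b(x)=\min_{y\in C}\Big\{\langle b,y-z\rangle+\tfrac12\|x-y\|^2\Big\},$$
and put
$$g_W(x)=\langle\bar c,x-z\rangle+\sum_i\eta_ih_{b_i}(x),\qquad g_T(x)=\langle\bar c,x-z\rangle+h_{\bar b}(x).$$

**Lemma 1.3.** *For every $x\in C$,*
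$$0\le g_W(x)\le g_T(x),\qquad \sum_i\eta_i\|c_i\|^2\le2g_W(x), \tag{1.4}$$
$$\sum_i\eta_i\|x-T_ix\|^2\le4g_W(x),\qquad\|x-Tx\|^2\le4g_T(x), \tag{1.5}$$
$$\theta g_W(x)\le d(x)\|x-SWx\|,\qquad\theta g_T(x)\le d(x)\|x-STx\|. \tag{1.6}$$
*Moreover, $F(SW)=F(ST)=\mathcal F$.*

**Proof.** Each $h_{b_i}$ is nonnegative, and an average of minima is at most the minimum of the average. With (1.3), this gives (1.4).

Let $G\in\{B_1,\dots,B_r,B\}$. Put $b=Gz$, $c=Gx-b$, $m=\langle c,x-z\rangle$ and $y=P_C(x-Gx)$. The minimum defining $h_b(x)$ is attained at $P_C(x-b)$, and $\|c\|^2\le2km$. Therefore
$$\|x-y\|\le\|x-P_C(x-b)\|+\|c\|\le\sqrt{2h_b(x)}+\sqrt{2m}\le2\sqrt{h_b(x)+m},$$
which proves (1.5).

By (1.1), $\langle x-y,y-z\rangle\ge\langle b+c,y-z\rangle$. Also $2\langle c,x-y\rangle\le\sqrt k\,(2m+\|x-y\|^2)$. Hence
$$\begin{aligned}\|x-z\|^2-\|y-z\|^2&\ge\|x-y\|^2+2\langle b,y-z\rangle+2m-2\langle c,x-y\rangle\\&\ge2\theta\,(h_b(x)+m).\end{aligned}$$
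Since $S$ is nonexpansive and fixes $z$, we obtain $\|x-z\|^2-\|SWx-z\|^2\ge2\theta g_W(x)$ by convexity. The left side is at most $2d(x)\|x-SWx\|$. The same argument applies to $T$, so (1.6) holds.

Clearly $SW$ and $ST$ fix every point of $\mathcal F$. If either fixes $x$, then $g_W(x)=0$, so $T_ix=x$ for all $i$. Then $x\in\bigcap_iVI(C,A_i)$, so $Wx=Tx=x$, and finally $Sx=x$. ∎

Let $U$ be $SW$ or $ST$, and let $\kappa$ be the corresponding function. A *$U$-method* is any rule with
$$x_{n+1}\in\operatorname{conv}\{x_1,\dots,x_n,Ux_1,\dots,Ux_n\}.$$
This covers the scheme (1.2) with $u=x_1$, together with its restarted and unanchored versions. We say that a method *halves in $N$ steps above $\delta$* if $d(x_{N+1})\le d(x_1)/2$ whenever $x_1\in D$ and $d(x_1)>\delta$. The next lemma is a form of a familiar principle; compare [12,15,16].

**Lemma 1.4.** (i) *If a $U$-method halves in $N$ steps above $\delta$, then $N\ge\kappa(\delta)/2$.*

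(ii) *The scheme (1.2) for $U$, with $u=x_1$, $\alpha_n=1/(n+1)$ and $\beta_n=\gamma_n$, halves in $N$ steps above $\delta$ for every $N\ge8\kappa(\delta/2)$.*

**Proof.** (i) Put $\tau=\|x_1-Ux_1\|$. Since $\|Ux_j-x_1\|\le\|x_j-x_1\|+\tau$, induction gives $\|x_{N+1}-x_1\|\le N\tau$. Thus $d(x_1)/2\le N\tau$.

(ii) Lemma 1.1 with $V=(I+U)/2$ gives $\|x_n-Ux_n\|\le4d(x_1)/n$. If $d(x_{N+1})>d(x_1)/2$, then $d(x_1)/2<4\kappa(\delta/2)d(x_1)/(N+1)$, contrary to the choice of $N$. ∎

Suppose an error bound of order $q$ holds. Restarting (ii) at the levels $\rho2^{-j}$ then reaches accuracy $\delta$ in $O(\delta^{1-q})$ steps if $q>1$, and in $O(\log(1/\delta))$ steps if $q=1$. By (i), no $U$-method has a worst-case exponent below $q_W-1$, respectively $q_T-1$.

The last lemma is an argument of Brøndsted–Rockafellar type; compare [4].

**Lemma 1.5.** *Let $x\in D$, $R=d(x)>\delta$, $a>0$ and $\varepsilon\ge0$. Suppose that*
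$$\langle y-Uy,\ y-x\rangle\ge-a\|y-x\|-\varepsilon\qquad\forall y\in D .$$
*Then $1/\kappa(\delta/2)\le2a/R+4\varepsilon/R^2$.*

**Proof.** Define $t$ by $1/t=2a/R+4\varepsilon/R^2$. The contraction $y\mapsto(x+tUy)/(1+t)$ has a fixed point $y\in D$, and $x-y=t(y-Uy)$. The hypothesis gives $\|y-x\|^2/t\le a\|y-x\|+\varepsilon$, which forces $\|y-x\|\le R/2$. Hence $d(y)\ge R/2>\delta/2$ and $\|y-Uy\|\le d(y)/t$. So $\kappa(\delta/2)\ge t$. ∎

## 2 Main results

By the *gradient case* we mean that $S=I$ and that each $A_i$ is the restriction to $C$ of $\nabla f_i$, where $f_i:H\to\mathbb R$ is convex and $\nabla f_i$ is $1/\mu_i$-Lipschitz.

**Theorem 2.1.** *Under the assumptions of Section 1, the following statements hold.*

(a) *For $\delta\ge0$,*
$$\kappa_T(\delta)\le\frac{36}{\theta}\,\kappa_W(\delta)^2 .$$

(b) *For $\delta>0$,*
$$\kappa_W(\delta)\le\frac1\theta\max\Big\{8\kappa_T(\delta/2),\ \frac{256\Delta^2}{\delta^2}\,\kappa_T(\delta/2)^2\Big\}.$$

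(c) *In the gradient case, $\kappa_T(\delta)\le16\kappa_W(\delta/2)$ for $\delta\ge0$.*

(d) *Suppose that $C$ is an intersection of finitely many closed half-spaces, or that the normal cone of $C$ at some point of $\mathcal F$ is contained in a ray. Then there is $M$ such that, for $\delta\ge0$,*
$$\kappa_T(\delta)\le M\kappa_W(\delta/2),\qquad\kappa_W(\delta)\le M\kappa_T(\delta/2).$$
*Under the second hypothesis one may take $M=100/(\theta\min_i\eta_i)$.*

**Proof.** We proceed in five steps.

**Step 1.** Proof of (a).

Let $x\in D$, $R=d(x)>\delta$ and $\tau=\|x-STx\|$, so that $\tau\le2R$. By Lemma 1.3,
$$\|x-SWx\|\le\tau+\|Tx-Wx\|\le\sqrt{2R\tau}+4\sqrt{g_T(x)}\le6\sqrt{R\tau/\theta}.$$
Thus $R/\tau\le36\theta^{-1}(R/\|x-SWx\|)^2$, which gives (a).

**Step 2.** A joint estimate for $W$ and $T$.

Let $x,x'\in C$. Put $y_i=T_ix$, so that $\bar y=Wx$, and put
$$v=Tx',\quad c_i=B_ix-b_i,\quad c_i'=B_ix'-b_i,\quad n_i=x-c_i-y_i,\quad n'=x'-\overline{c'}-v .$$
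For any $\hat y\in C$, (1.1) gives
$$\langle n_i,v-y_i\rangle\le\langle b_i,v-y_i\rangle,\qquad\langle n',\hat y-v\rangle\le\langle\bar b,\hat y-v\rangle .$$
Average the first inequalities and add the second. With $\Gamma=\langle\bar b,\hat y\rangle-\sum_i\eta_i\langle b_i,y_i\rangle$, the result is
$$\langle n'-\bar n,\bar y-v\rangle+\langle n',\hat y-\bar y\rangle+\operatorname{Cov}(c,y)+\operatorname{Var}y\le\Gamma .$$
Let $\pi=(I-B)x-(I-B)x'$. Then $n'-\bar n=(\bar y-v)-\pi$, so
$$2\langle n'-\bar n,\bar y-v\rangle=\|\bar y-v\|^2-\|\pi\|^2+\|n'-\bar n\|^2 .$$
Furthermore,
$$\|\pi\|^2+\operatorname{Var}(c-c')=\sum_i\eta_i\|(I-B_i)x-(I-B_i)x'\|^2\le\|x-x'\|^2 .$$
Combining these relations, and using that $S$ is nonexpansive, we obtain
$$\|SWx-STx'\|^2\le\|x-x'\|^2+2E, \tag{2.1}$$
where
$$E=\Gamma-\langle n',\hat y-\bar y\rangle-\tfrac12\|n'-\bar n\|^2-\operatorname{Cov}(c,y)-\operatorname{Var}y-\tfrac12\operatorname{Var}(c-c').$$
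Since $\langle SWx-STx',x-x'\rangle\le\frac12\|SWx-STx'\|^2+\frac12\|x-x'\|^2$, it follows from (2.1) that
$$\langle(x-SWx)-(x'-STx'),\ x-x'\rangle\ge-E. \tag{2.2}$$
We also record the following consequences of Lemma 1.3:
$$\operatorname{Var}y\le4g_W(x),\qquad-\operatorname{Cov}(c,y)-\operatorname{Var}y\le\tfrac14\operatorname{Var}c\le\tfrac12g_W(x), \tag{2.3}$$
$$\|\bar n\|^2\le12g_W(x),\qquad\|n'\|^2\le12g_T(x'),\qquad\operatorname{Var}c'\le2g_T(x'). \tag{2.4}$$

**Step 3.** Proof of (b).

Take $\hat y=\bar y$. Then $\Gamma=-\operatorname{Cov}(b,y)\le\Delta\sqrt{\operatorname{Var}y}$. By (2.3), for every $x'$,
$$E\le2\Delta\sqrt{g_W(x)}+\tfrac12g_W(x).$$
Let $x\in D$, $R=d(x)>\delta$ and $\sigma=\|x-SWx\|/R$. By (1.6), $g_W(x)\le\sigma R^2/\theta$. In view of (2.2), Lemma 1.5 applies to $U=ST$ with $a=\sigma R$, and gives
$$\frac1{\kappa_T(\delta/2)}\le\frac{4\sigma}\theta+\frac{8\Delta}R\sqrt{\frac\sigma\theta}.$$
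One of the two terms on the right is at least half of the left side. Solving for $1/\sigma$ in each case proves (b).

**Step 4.** Proof of (c).

Let $x\in D$, $R=d(x)>\delta$, $z=P_{\mathcal F}x$, $v=Tx$ and $\tau=\|x-v\|$. Put
$$\varphi_i(y)=\lambda_i\big(f_i(y)-f_i(z)\big)-\langle b_i,y-z\rangle .$$
This function is convex and attains its minimum $0$ at $z$. Its gradient is Lipschitz with constant less than $2$. Hence $\varphi_i\ge\frac14\|\nabla\varphi_i\|^2$ by [1, Theorem 18.15].

Let $y\in C$ and $w_i=y-T_iy$. Using (1.1), then convexity and $\langle b_i,T_iy-z\rangle\ge0$, we get
$$\begin{aligned}\langle w_i,y-v\rangle&\ge\|w_i\|^2-\langle\nabla\varphi_i(y),w_i\rangle+\langle\nabla\varphi_i(y),y-v\rangle+\langle b_i,T_iy-v\rangle\\&\ge-\tfrac14\|\nabla\varphi_i(y)\|^2+\varphi_i(y)-\varphi_i(v)-\langle b_i,v-z\rangle\\&\ge-\lambda_i\big(f_i(v)-f_i(z)\big)\ \ge\ -\langle B_iv,v-z\rangle .\end{aligned}$$
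By (1.1) again,
$$\langle Bv,v-z\rangle\le\langle(I-B)x-(I-B)v,\ v-z\rangle\le\tau R .$$
Therefore $\langle y-Wy,y-v\rangle\ge-\tau R$. Since $\|y-Wy\|\le2\|y-z\|\le2R+2\|y-x\|$, we find
$$\langle y-Wy,y-x\rangle\ge-2\tau\|y-x\|-3\tau R .$$
Lemma 1.5 yields $1/\kappa_W(\delta/2)\le16\tau/R$, which proves (c).

**Step 5.** Proof of (d).

We first find $\Lambda$ such that, for all $y_1,\dots,y_r\in C$, some $\hat y\in C$ satisfies
$$\Gamma\le0,\qquad\|\hat y-\bar y\|^2\le\Lambda^2\operatorname{Var}y. \tag{2.5}$$

Suppose that the normal cone at a point of $\mathcal F$ lies in a ray. This cone contains each $-b_i$, so $b_i=\vartheta_i\bar b$ with $\vartheta_i\ge0$ and $\sum_i\eta_i\vartheta_i=1$. Take $\hat y=\sum_i\eta_i\vartheta_iy_i$. Then $\Gamma=0$, and (2.5) holds with $\Lambda^2=1/\min_i\eta_i$.

Suppose instead that $C$ is polyhedral. The set
$$Q=\{y\in C:\ \langle b_i,y\rangle\le\langle b_i,y_i\rangle,\ 1\le i\le r\}$$
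contains $\mathcal F$. The point $\bar y\in C$ violates the $i$-th added constraint by at most $\|b_i\|(\operatorname{Var}y/\eta_i)^{1/2}$. By Lemma 1.2, $\hat y=P_Q\bar y$ satisfies (2.5), with $\Lambda$ independent of the $y_i$.

Use this $\hat y$ in Step 2. Young's inequality gives
$$-\langle n',\hat y-\bar y\rangle-\tfrac12\|n'-\bar n\|^2\le\tfrac12\|\bar n\|^2+\Lambda^2\operatorname{Var}y .$$
By (2.3) and (2.4), $E\le(7+4\Lambda^2)g_W(x)$. Alternatively,
$$-\operatorname{Cov}(c,y)\le\sqrt{\operatorname{Var}c'\,\operatorname{Var}y}+\tfrac12\operatorname{Var}(c-c')+\tfrac12\operatorname{Var}y ,$$
so that
$$\begin{aligned}E&\le\big(\Lambda\|n'\|+\sqrt{\operatorname{Var}c'}\big)\sqrt{\operatorname{Var}y}-\tfrac12\operatorname{Var}y\\&\le\Lambda^2\|n'\|^2+\operatorname{Var}c'\le(12\Lambda^2+2)\,g_T(x').\end{aligned}$$
Thus $E\le12(1+\Lambda^2)\min\{g_W(x),g_T(x')\}$. Now use (1.6), (2.2) and Lemma 1.5, once with $x$ fixed and once with $x'$ fixed. Both inequalities in (d) follow, with $M=50(1+\Lambda^2)/\theta$. ∎

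The next theorem shows that Theorem 2.1 gives all the restrictions on the two orders.

**Theorem 2.2.** *Under the assumptions of Section 1, $q_T$ and $q_W$ are both finite or both infinite.*

(i) *The finite pairs $(q_T,q_W)$ that occur are exactly those with*
$$q_T\ge1,\qquad\frac{q_T+1}2\le q_W\le2q_T+1 .$$

(ii) *In the gradient case, they are exactly those with $1\le q_T\le q_W\le2q_T+1$.*

(iii) *Under either hypothesis of Theorem 2.1(d), $q_T=q_W$.*

*Each pair in* (i) *occurs with $r=2$, $S=I$ and $\mathcal F=\{0\}$, and with both infima attained. One may take $H=\mathbb R^3$ if $q_T\le q_W$, and $H=\ell^2$ otherwise.*

**Proof.** We proceed in four steps. In all the examples, $r=2$, $\eta_1=\eta_2=\frac12$, $S=I$ and $z_0=0$.

**Step 1.** The restrictions.

If $\kappa_W(\delta)=O(\delta^{1-q})$, then Theorem 2.1(a) gives $\kappa_T(\delta)=O(\delta^{2-2q})$. So $q_T\le2q_W-1$. If $\kappa_T(\delta)=O(\delta^{1-p})$, then (b) gives $\kappa_W(\delta)=O(\delta^{-2p})$. So $q_W\le2q_T+1$. In the same way, (c) gives $q_T\le q_W$ in the gradient case, and (d) gives (iii).

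**Step 2.** Gradient examples with $q_T=p$ and $q_W=q$, for $1\le p\le q\le2p+1$.

Let
$$C=\{(s_1,s_2,w)\in\mathbb R_+^3:\ w^{p+1}\le s_1+s_2\},\qquad f_i=s_i+\psi(w),$$
where $\psi(0)=0$ and $\psi'(w)=\min\{w_+,1\}^q$. Take $A_i=\nabla f_i$, and let $\mu_i$, $\lambda_i$ and $\rho$ all equal $\lambda:=1/q$. Then $\mathcal F=\{0\}$ and $b_i=\lambda e_i$, where $e_1,e_2$ are the first two coordinate vectors. Below, $c$ denotes positive constants depending only on $p$ and $q$.

Let $x=(s_1,s_2,w)\in D$. The minimizer $y=P_C(x-\bar b)$ in $h_{\bar b}(x)$ satisfies $\|y\|\le\|x\|\le1$. The definition of $C$ then gives $\langle\bar b,y\rangle\ge c\|y\|^{p+1}$. Either $\|y\|\ge\|x\|/2$ or $\|x-y\|\ge\|x\|/2$, so
$$g_T(x)\ge h_{\bar b}(x)\ge c\|x\|^{p+1}.$$
Since $s_i\le\lambda$, we also have $h_{b_i}(x)\ge\min_{t\ge0}\{\lambda t+\frac12(s_i-t)^2\}=\frac12s_i^2$. Hence
$$g_W(x)\ge\lambda w^{q+1}+\tfrac14(s_1^2+s_2^2)\ge c\|x\|^{q+1}.$$
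By (1.6), $\|x-Tx\|\ge c\|x\|^p$ and $\|x-Wx\|\ge c\|x\|^q$ on $D$.

To see that these orders cannot be lowered, take $t>0$ small and put
$$y_1=(0,t^{p+1},t),\quad y_2=(t^{p+1},0,t),\quad x=\tfrac12(y_1+y_2),\quad n=(-1,-1,(p+1)t^p).$$
The vector $n$ is an outward normal of $C$ at $x$, $y_1$ and $y_2$, and $-e_i$ is one at $y_i$.

The point $x+\frac\lambda2n$ projects onto $x$. Its distance from $x-Bx$ is $\lambda(t^q+\frac{p+1}2t^p)$. Thus $\|x-Tx\|=O(t^p)$.

The point $y_i+\frac12t^{p+1}n-(\lambda-t^{p+1})e_i$ projects onto $y_i$. Its distance from $x-B_ix$ is $\lambda t^q+\frac{p+1}2t^{2p+1}$. Thus $\|T_ix-y_i\|=O(t^q)$, and so $\|x-Wx\|=O(t^q)$.

Since $t\le\|x\|\le2t$, we conclude that $q_T=p$ and $q_W=q$.

**Step 3.** A thin wedge in $\mathbb R^3$.

Let $R>0$ and $0<4\omega^2\le\nu\le\omega$; in particular $\omega\le\frac14$. Put
$$K=\{(s,w,t):|s|\le\omega w,\ t\ge0\},\qquad C=\{x\in K:\|x\|\le R\},$$
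$$L(s,w,t)=(0,\ \omega(w-t),\ \omega w+\nu t),\qquad A_\pm x=2R(\mp1,\omega,0)+Lx .$$
We have
$$\|Lx\|^2\le4\omega^2(w^2+t^2)\le\omega w^2+\nu t^2=\langle Lx,x\rangle .$$
So $A_\pm$ are $1$-inverse-strongly monotone, and we take step sizes $1$. Then $k=\frac12$ and $\theta>\frac14$. The constant parts of $A_\pm$ are nonnegative on $K$, and $\langle Lx,x\rangle\ge\nu\|x\|^2/2$ there. Hence $\mathcal F=\{0\}$.

We claim that, for $x\in C$ and $x^*=(0,0,R)$,
$$\|x-Wx\|\ge\frac\omega8\|x\|,\quad\|x-Tx\|\ge\frac\nu8\|x\|,\quad\|x^*-Wx^*\|\le2\omega R,\quad\|x^*-Tx^*\|=\nu R. \tag{2.6}$$

The mappings $P_K(I-A_\pm)$ and $P_K(I-B)$ are nonexpansive and fix $0$. So they map $C$ into $C$, and we may compute with $P_K$ in place of $P_C$. Write $x-Lx=(s,w',t')$, where
$$w'=(1-\omega)w+\omega t,\qquad t'=(1-\nu)t-\omega w .$$
The first two coordinates of $x-A_\pm x$ are $(s,w')+2R(\pm1,-\omega)$. Expand this vector in the orthogonal basis $(\pm\omega,1)$, $(\pm1,-\omega)$.

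The first coefficient is $(w'\pm\omega s)/(1+\omega^2)$, which is nonnegative because $|s|\le\omega w$. The second is positive because $\|(s,w')\|\le R$. The first basis vector spans an edge of the planar wedge $\{|s|\le\omega w\}$, and the second is its outward normal. So the projection retains only the first term. Averaging over the two signs gives
$$x-Wx=\Big(\frac s{1+\omega^2},\ \ \frac{\omega\,((1+\omega)w-t)}{1+\omega^2},\ \ \min\{t,\ \nu t+\omega w\}\Big).$$
If $t\le w/2$ or $t\ge3w$, the second coordinate has modulus at least $\frac\omega4\max\{w,t\}$. Otherwise the third coordinate is at least $\omega w\ge\frac\omega3\max\{w,t\}$. Since $\|x\|\le2\max\{w,t\}$, the first estimate in (2.6) follows. The third follows from the same formula.

The second estimate follows from (1.6) and $g_T(x)\ge\langle Lx,x\rangle\ge\nu\|x\|^2/2$. Finally, $x^*-Bx^*=(0,-\omega R,(1-\nu)R)$ projects onto $(0,0,(1-\nu)R)$. This proves (2.6).

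**Step 4.** Examples with $q_T=p$ and $q_W=q$, for $1\le q\le p\le2q-1$.

For $j\ge1$, take the example of Step 3 with
$$R_j=2^{-j},\qquad\omega_j=\tfrac14R_j^{\,q-1},\qquad\nu_j=\tfrac14R_j^{\,p-1}.$$
The conditions on $p$ and $q$ ensure that $4\omega_j^2\le\nu_j\le\omega_j$. In $H=\ell^2(\mathbb R^3)$, let $C$ be the product of the sets $C_j$, and let $A_\pm$ act coordinatewise. Their constant parts are square summable, so $A_\pm$ map $C$ into $H$, and they are $1$-inverse-strongly monotone. Also $\mathcal F=\{0\}$, and $W$ and $T$ act coordinatewise. Take $\rho=1$, so that $D=C$.

Given $0\ne x=(x_j)\in C$, choose $m$ with $R_m\le\|x\|<2R_m$. Then
$$\sum_{j>m}\|x_j\|^2\le R_m^2/3\le\|x\|^2/3 .$$
The sequences $\omega_j$ and $\nu_j$ are nonincreasing, so (2.6) gives
$$\|x-Wx\|\ge\frac{\omega_m}{8}\sqrt{2/3}\,\|x\|\ge c\|x\|^q,\qquad\|x-Tx\|\ge\frac{\nu_m}{8}\sqrt{2/3}\,\|x\|\ge c\|x\|^p,$$
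with $c>0$ independent of $x$.

Now consider the point whose only nonzero block is $(0,0,R_j)$. Its norm is $R_j$. By (2.6), its residual is at most $\frac12R_j^q$ for $W$ and equals $\frac14R_j^p$ for $T$. Hence $q_W=q$ and $q_T=p$. Together with Step 2, this covers every pair in (i) and (ii). ∎

We finish by restating the results in terms of iterations.

**Corollary 2.3.** *Let $\delta\ge0$, and suppose that some $SW$-method halves in $N$ steps above $\delta/4$. Then the scheme of Lemma 1.4(ii) for $ST$, which uses one projection per step, halves above $\delta$ in $\lceil1152N^2/\theta\rceil$ steps. In the gradient case it does so in $256N$ steps. In general the exponent $2$ cannot be lowered, even for two affine operators in $\mathbb R^3$ with $\theta$ fixed.*

**Proof.** Lemma 1.4(i) gives $\kappa_W(\delta/2)\le\kappa_W(\delta/4)\le2N$. The two bounds now follow from Theorem 2.1(a), (c) and Lemma 1.4(ii).

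For sharpness, take the wedge of Step 3 above with $\nu=4\omega^2$ and $D=C$. By (2.6), $\kappa_W(0)\le8/\omega$ and $\kappa_T(0)\ge1/(4\omega^2)$. So a $W$-method halves in $\lceil64/\omega\rceil$ steps above $0$, while every $T$-method needs at least $1/(8\omega^2)$ steps. Let $\omega\to0$. ∎

**Corollary 2.4.** *Suppose that the iteration $x_{n+1}=\frac12(x_n+SWx_n)$ converges linearly, uniformly on $D$, in the sense that $d(x_n)\le M\varrho^{\,n}d(x_1)$ for all $x_1\in D$, with fixed $M$ and $\varrho<1$. Then the iteration $x_{n+1}=\frac12(x_n+STx_n)$ also converges linearly, uniformly on $D$.*

*The converse fails in the gradient case in $\mathbb R^3$. There are data for which the second iteration converges linearly, while every $W$-method needs at least $c\,\delta^{-2}$ steps in the worst case to reach a small accuracy $\delta$, where $c>0$.*

**Proof.** Lemma 1.4(i) gives $\kappa_W(0)<\infty$, so $\kappa_T(0)<\infty$ by Theorem 2.1(a). For the second iteration,
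$$d(x_{n+1})^2\le d(x_n)^2-\tfrac14\|x_n-STx_n\|^2 .$$
Since $d(x_n)\le\kappa_T(0)\|x_n-STx_n\|$, the convergence is linear.

For the last assertion, take $p=1$ and $q=3$ in Step 2 of the proof of Theorem 2.2. There $\kappa_T(0)<\infty$ and $\kappa_W(\delta)\ge c\,\delta^{-2}$ for small $\delta$. Apply Lemma 1.4(i). ∎
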